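# Data eccentricity, embedding dimension, and the optimal Euclidean approximation of the Gaussian RBF reproducing kernel Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the Gaussian RBF feature representation of a data set in $\mathbb R^d$ can be reproduced in $\mathbb R^m$ at large bandwidth $\sigma$. Alvarez showed that the data themselves reproduce it up to a residual $O(\rho/\sigma)^2$, where $\rho$ is the data eccentricity. We prove that, for $m$ between $d^k/k!$ and $d^{k+1}/(k+1)!$ and a constant factor away from both, the smallest worst-case residual is of order $(\rho/\sigma)^{2k}\sqrt{d/m}$. The lower bound covers all maps, including nonlinear and data-dependent ones. The bounds match up to constants when $\sigma/\rho$ exceeds any fixed positive power of $d$, and up to $\log^2 d$ for all $\sigma\ge\rho$. Thus the quadratic rate persists up to a sharp threshold at $d^2/2$ dimensions, and each further power has a threshold of its own. Kernel PCA misses the optimum by a factor of order at least $\sqrt{m/d}$. The main tool is a dimension bound, free of logarithmic losses, for nonlinear embeddings of mutually orthogonal spheres.

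## 1 Introduction

A positive semi-definite kernel on $\mathbb R^d$ represents each data example $x$ by a vector $\Phi(x)$ in a reproducing kernel Hilbert space (RKHS). For the Gaussian RBF kernel, distinct examples have linearly independent feature vectors, so an exact copy of the representation needs about as many dimensions as there are examples.

At large bandwidths, far fewer dimensions give a good approximate copy. Alvarez [1] proved that the rescaled representation is nearly isometric to the original data in $\mathbb R^d$, with a residual of order $(\rho/\sigma)^2$. Here $\sigma$ is the bandwidth in units of the median pairwise distance, and the eccentricity $\rho$ [2] is the diameter in the same units. The experiments in [1] indicate that this rate is tight for that particular copy. They leave open whether a different copy, perhaps in a somewhat larger space, could do much better.

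#### Contribution of the present paper

We find the best residual that any Euclidean copy can guarantee (Theorem 3). In dimensions $m$ between $(1+\gamma)d^k/k!$ and $(1-\gamma)d^{k+1}/(k+1)!$, and for $\sigma\ge\rho d^\gamma$, it is

$$\left(\frac{\rho}{\sigma}\right)^{2k}\sqrt{\frac dm},$$

up to factors that depend only on $k$ and $\gamma$. In particular, $O(d)$ dimensions improve on $(\rho/\sigma)^2$ by at most a constant factor.

Most of the work is in the lower bound. We show that $n$ mutually orthogonal unit spheres, each spanning $\ell$ dimensions, need on the order of $\ell\min(n,\varepsilon^{-2})$ dimensions if inner products are to be preserved to within $\varepsilon$, even by a discontinuous map (Theorem 2). We then locate such spheres in the Gaussian RKHS. The same construction gives a lower bound for kernel PCA (Corollary 2).

#### Related work

For a fixed data set, the eigenvalues of the Gaussian Gram matrix decay with powers of $\sigma$ determined by polynomial degree [3], and truncating the Taylor expansion gives corresponding explicit features [4]. This accounts for the power $\sigma^{-2k}$, but not for the dependence on $d$ and $m$.

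Random Fourier features [5] preserve kernel distances with relative error about $\sqrt{d/m}$, up to logarithms [6]; see also [7], [8]. Their error does not vanish as $\sigma\to\infty$. Our upper bound keeps the low-degree features exactly and sketches the rest. Exact low-degree terms appear in a heuristic of Kar and Karnick [9], and sketched Taylor features appear in [10].

The closest lower bound is due to Chen and Phillips [6]. In our notation, it states that relative error $\varepsilon$ requires
$$m=\Omega\left(\frac{d}{\varepsilon^2\log(1/\varepsilon)}\log\frac{\rho/\sigma}{\log(1/\varepsilon)}\right).$$
This concerns bandwidths well below the diameter and is vacuous for $\sigma\ge\rho$. The recent bound in [11], based on Alon's rank theorem [12], concerns the failure probability of a random feature map. The sharp Johnson–Lindenstrauss bounds [13], [14], [15] concern worst-case Euclidean sets, and a subset of $\mathbb R^d$ never needs more than $d$ dimensions.

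For linear maps, Theorem 2 is essentially the simplex bound for subspace packings [16]. Kalton [17] showed that near-isometries of a ball are close to affine maps on average, while uniform approximation must lose a logarithm of the dimension. Avoiding such a loss is the main difficulty below. We borrow dyadic telescoping from the theory of quasi-linear maps [17], [18], and the Hermite analysis of a Gaussian linearity test from [19].

## 2 Background

### 2.1 The Gaussian kernel and data eccentricity

A data set $X$ is a finite list of points of $\mathbb R^d$, with repetitions allowed, whose median pairwise distance $d_X$ is positive. Following [1], put
$$\rho=\operatorname{diam}(X)/d_X,\qquad \sigma_X=d_X\sigma .$$
Let $\Phi$ be the feature map of the kernel $\exp(-|x-y|^2/2\sigma_X^2)$, and let $D(x,y)=\sigma_X|\Phi(x)-\Phi(y)|$ be the scaled RKHS distance. The *relative metric dissonance* of a map $f:X\to\mathbb R^m$ is
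$$\delta(f)=\frac{\max_{x,y\in X}\big|\,|f(x)-f(y)|-D(x,y)\big|}{\max_{x,y\in X}D(x,y)} .$$

**Theorem 1** (from Theorem 2 in [1]). *As $\sigma\to\infty$, the identity map of $X$ has relative metric dissonance at most $\eta(\rho/\sigma)^2$, where $\eta$ is the ratio of the largest to the smallest nonzero distance in $X$.*

We assume throughout that $\theta:=\rho/\sigma\le1$, and we choose units in which $\sigma_X=1$. Then $\operatorname{diam}(X)=\theta$, and we may take
$$\Phi(x)=\bigoplus_{j\ge0}\Phi_j(x),\qquad \Phi_j(x)=e^{-|x|^2/2}\,\frac{x^{\otimes j}}{\sqrt{j!}} .\tag{1}$$
Since $D(x,y)^2=2-2e^{-|x-y|^2/2}$, we have
$$(1-\theta^2/4)\,|x-y|^2\le D(x,y)^2\le|x-y|^2\qquad(x,y\in X).\tag{2}$$
This inequality, recorded in [6], already allows $\eta$ to be replaced by $1/3$.

### 2.2 Standard tools

**Random projection** [20, Theorem 9.1.1]. For a finite subset $V$ of a Euclidean space, let $w(V)=\mathbb E\max_{v\in V}|g\cdot v|$, with $g$ standard Gaussian. If $G$ has $m'$ rows and independent $N(0,1/m')$ entries, then, for an absolute constant $C$,
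$$\mathbb E\max_{v\in V}\big|\,|Gv|-|v|\,\big|\le C\,w(V)/\sqrt{m'} .\tag{3}$$

**Differentiation by finite differences.** Bernstein's inequality states that $|p'(0)|\le J\max_{[-1,1]}|p|$ for polynomials of degree at most $J$. By duality and Carathéodory's theorem, for each $J\ge1$ there is a signed measure $\nu$ on at most $J+2$ points of $[-1,1]$, of total variation at most $J$, whose moments $\nu_t=\int r^t\,d\nu(r)$ satisfy
$$\nu_1=1,\qquad \nu_t=0\quad\text{for }0\le t\le J,\ t\neq1.\tag{4}$$

**Rank and trace.** By Cauchy–Schwarz, a nonzero symmetric matrix $\Gamma$ satisfies
$$\operatorname{rank}\Gamma\ge(\operatorname{tr}\Gamma)^2/\|\Gamma\|_F^2 .\tag{5}$$

## 3 Results

Sections 3.1 and 3.2 prove the bound for orthogonal spheres and make no use of the Gaussian kernel. In those sections, $C$ denotes an absolute constant that may change from line to line. Sections 3.3–3.5 apply the bound to the RKHS.

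### 3.1 Linear fits to nearly orthogonal maps

Let $\varepsilon>0$. Let $\varphi_1,\dots,\varphi_n:\mathbb R^\ell\to\mathbb R^m$ be measurable, with $\varphi_i(tz)=t\varphi_i(z)$ for $t\ge0$, and suppose that
$$|\varphi_i(z)\cdot\varphi_j(z')-\mathbb 1_{i=j}\,z\cdot z'|\le\varepsilon|z||z'|\quad\text{for all }i,j,z,z'.\tag{6}$$
We use the normalized quantities
$$\tau(Q)=\tfrac1\ell\operatorname{tr}Q,\quad \langle A,B\rangle=\tau(A^TB),\quad\|A\|^2=\langle A,A\rangle,\quad \|A\|_Q^2=\tfrac1\ell\operatorname{tr}(AQA^T).$$
The last of these is linear and increasing in $Q\succeq0$. We write $\operatorname{avg}$ for a uniform average over indices.

For $Q\succeq0$ and $z\sim N(0,Q/\ell)$, let $L_i(Q)$ be a matrix $L$ that minimizes $\mathbb E|\varphi_i(z)-Lz|^2$, and put $P_i=L_i(I)$. Homogeneity gives $L_i(2Q)=L_i(Q)$ for $Q\succ0$. The residual $R_{i,Q}(z)=\varphi_i(z)-L_i(Q)z$ satisfies
$$\mathbb E\,R_{i,Q}(z)\,z'^T=0\tag{7}$$
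whenever $(z,z')$ is jointly Gaussian and centered, because $\mathbb E[z'\mid z]$ is linear in $z$.

**Lemma 1.** *a) If $0\preceq Q\preceq Q'$, then $\|L_i(Q')-L_i(Q)\|_Q^2\le6\varepsilon\,\tau(Q')$.*

*b) If $Q,Q'\succ0$ and $\begin{pmatrix}Q&T\\T^T&Q'\end{pmatrix}\succeq0$, then*
$$\big|\langle T,\;L_i(Q)^TL_j(Q')-\mathbb 1_{i=j}I\rangle\big|\le C\varepsilon\sqrt{\tau(Q)\tau(Q')} .$$

*Proof:* a) We omit the index $i$. Take independent $z\sim N(0,Q/\ell)$ and $z'\sim N(0,(Q'-Q)/\ell)$, and put $\xi=\varphi(z+z')-\varphi(z)-\varphi(z')$. Expanding $|\xi|^2$ with Eq. 6 gives
$$\mathbb E|\xi|^2\le\varepsilon\,\mathbb E\big(|z+z'|+|z|+|z'|\big)^2\le6\varepsilon\,\tau(Q').\tag{8}$$
Moreover,
$$\xi-(L(Q')-L(Q))z=R_{Q'}(z+z')-R_Q(z)+\big(L(Q')z'-\varphi(z')\big).$$
Each term on the right is uncorrelated with $z$, by Eq. 7 or by independence. Hence $\mathbb E|(L(Q')-L(Q))z|^2\le\mathbb E|\xi|^2$, which proves a).

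b) First apply the preceding construction with $2Q$ in place of $Q'$. Writing $R=R_Q$, we have $\xi=R(z+z')-R(z)-R(z')$. Let $R=\sum_pR^{(p)}$ be the Hermite expansion for the law of $z$, in which $R^{(1)}=0$. Homogeneity and Mehler's formula give $\mathbb E[R(z+z')\mid z]=\sum_p2^{(1-p)/2}R^{(p)}(z)$. Therefore
$$\mathbb E[\xi\mid z]=(\sqrt2-2)R^{(0)}+\sum_{p\ge2}\big(2^{(1-p)/2}-1\big)R^{(p)}(z).$$
Every coefficient exceeds $1/4$ in absolute value, so Eq. 8 yields $\mathbb E|R_Q(z)|^2\le192\,\varepsilon\,\tau(Q)$.

Now let $(z,z')$ be centered Gaussian, with covariance $1/\ell$ times the block matrix in b). By Eq. 7,
$$\mathbb E\,\varphi_i(z)\cdot\varphi_j(z')=\langle T,L_i(Q)^TL_j(Q')\rangle+\mathbb E\,R_{i,Q}(z)\cdot R_{j,Q'}(z').$$
Since $\mathbb E\,z\cdot z'=\langle T,I\rangle$, Eq. 6 and Cauchy–Schwarz give b) with $C=193$. $\Box$

The fit can change substantially when the covariance is stretched in a few directions. The next lemma bounds the average change over a family of stretches whose mean is bounded.

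**Lemma 2.** *If $W_1,\dots,W_{2^q}\succeq0$ have mean $\overline W\preceq2I$, then*
$$\operatorname{avg}_j\|L_i(I+W_j)-P_i\|_{W_j}^2\le36\,\varepsilon\,(q+1)^2 .$$

*Proof:* For $0\le t\le q$, let $Q_{j,t}$ be the mean of $I+W_{j'}$ over the dyadic block of $2^t$ indices that contains $j$. For $t<q$ we have $Q_{j,t}\preceq2Q_{j,t+1}$. The matrix $A_{j,t}=L_i(Q_{j,t+1})-L_i(Q_{j,t})$ is constant on each block of size $2^t$. Averaging within blocks and applying Lemma 1a gives
$$\operatorname{avg}_j\|A_{j,t}\|_{W_j}^2\le\operatorname{avg}_j\|A_{j,t}\|_{Q_{j,t}}^2\le12\varepsilon\,\tau(I+\overline W)\le36\varepsilon .$$
Similarly,
$$\operatorname{avg}_j\|L_i(I+\overline W)-P_i\|^2_{W_j}\le2\|L_i(I+\overline W)-P_i\|^2\le36\varepsilon .$$
Add these $q+1$ increments by Minkowski's inequality. $\Box$

### 3.2 Dimension of nonlinear embeddings of orthogonal spheres

To use Eq. 5, we want $P_i^TP_j$ to be of size $\varepsilon$ in the normalized Frobenius norm for $i\ne j$. Lemma 1b gives this only in the normalized trace norm, which permits a few large singular values. The next lemma improves any available bound on them, and we will iterate it.

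**Lemma 3.** *Let $\Pi_1,\dots,\Pi_n$ be orthogonal projections of $\mathbb R^\ell$. Put $M_{ij}=\Pi_iP_i^TP_j\Pi_j$ for $i\ne j$, and $M_{ii}=0$. Let $\kappa=2^p\varepsilon$ for an integer $p\ge1$. If*
$$\operatorname{avg}_jM_{ij}M_{ij}^T\preceq\kappa^2I\quad\text{for every }i,\tag{9}$$
*then $\operatorname{avg}_{i,j}\|M_{ij}\|^2\le Cp^2\,2^{-p}\kappa^2$.*

*Proof:* We may assume that $n$ is a power of two. Indeed, we can adjoin fewer than $n$ linear isometries onto new orthogonal coordinates, each with $\Pi_i=0$. This preserves Eqs. 6 and 9 and costs at most a factor of $4$.

Put $T_{ij}=M_{ij}/\kappa$. Then $T_{ji}=T_{ij}^T$ and $\operatorname{avg}_j\|T_{ij}\|^2\le1$. We must show that
$$\operatorname{avg}_{i,j}\langle T_{ij},M_{ij}\rangle\le Cp^2\varepsilon .\tag{10}$$
Terms with $i=j$ vanish. For $i\ne j$, any matrix $S$ with $S=\Pi_iS\Pi_j$ satisfies $\langle S,M_{ij}\rangle=\langle S,P_i^TP_j\rangle$.

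*Step 1: separating scales.* Split the singular value decomposition as $T_{ij}=\sum_{h\ge0}T^h_{ij}$. Here $T^0_{ij}$ carries the singular values at most $1$, and $T^h_{ij}$ carries those in $(2^{h-1},2^h]$ for $h\ge1$. Lemma 1b with $Q=Q'=I$ gives
$$|\langle T_{ij}^0,M_{ij}\rangle|\le C\varepsilon .\tag{11}$$

*Step 2: trimming each scale.* For each $h\ge1$, partition $\{1,\dots,n\}$ into groups of size $n_h=\min(n,2^{4h+2p})$. Let $B^h_{ij}$ be the mean of $T^h_{ij'}(T^h_{ij'})^T$ over the indices $j'$ in the group of $j$. Let $\overline B{}^h_i\preceq I$ be the mean over all $j'$.

For a uniformly random partition, the variance bound for sampling without replacement gives
$$\mathbb E\operatorname{avg}_{i,j}\|B_{ij}^h-\overline B{}_i^h\|^2\le\frac1{n_h}\operatorname{avg}_{i,j}\|T^h_{ij}(T^h_{ij})^T\|^2\le\frac{4^h}{n_h}.$$
The left side is zero if $n_h=n$. In either case we can fix a partition with $\operatorname{avg}_{i,j}\|B_{ij}^h-\overline B{}_i^h\|^2\le4^{-h-p}$.

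Let $F^h_{ij}$ be the spectral projection of $B^h_{ij}$ onto the eigenvalues at most $2$. It commutes with $\Pi_i$ and depends on $j$ only through its group. A unit eigenvector $v$ with eigenvalue $b>2$ satisfies $v^T(B^h_{ij}-\overline B{}^h_i)v\ge b-1$, and $b\le2(b-1)^2$. Consequently
$$\operatorname{avg}_{i,j}\|(I-F^h_{ij})T^h_{ij}\|^2=\operatorname{avg}_{i,j}\tau\big((I-F^h_{ij})B^h_{ij}\big)\le2\cdot4^{-h-p}.$$

Define
$$S^h_{ij}=F^h_{ij}T^h_{ij}F^h_{ji},\qquad S_{ij}=\sum_{h\ge1}S^h_{ij}.$$
Then $S_{ji}=S_{ij}^T$ and $S_{ij}=\Pi_iS_{ij}\Pi_j$. Also,
$$\|T^h_{ij}-S^h_{ij}\|\le\|(I-F^h_{ij})T^h_{ij}\|+\|(I-F^h_{ji})T^h_{ji}\| .$$
Summing over $h$, the root mean square of $\|T_{ij}-T^0_{ij}-S_{ij}\|$ is at most $3\cdot2^{-p}$. That of $\|M_{ij}\|$ is at most $\kappa$. Hence
$$\operatorname{avg}_{i,j}\langle T_{ij}-T^0_{ij}-S_{ij},\,M_{ij}\rangle\le3\varepsilon,\qquad\operatorname{avg}_{i,j}\|S_{ij}\|^2\le9 .\tag{12}$$

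*Step 3: refitting.* Put
$$W^h_{ij}=F^h_{ij}T^h_{ij}(T^h_{ij})^TF^h_{ij},\qquad Q_{ij}=I+S_{ij}S_{ij}^T+\sum_{h\ge1}W^h_{ij},$$
so that $\operatorname{avg}_{i,j}\tau(Q_{ij})\le11$. Let $L_{ij}=L_i(Q_{ij})$ and $E_{ij}=P_i-L_{ij}$.

On each group at scale $h$, the mean of $W^h_{ij}$ over $j$ is $F^h_{ij}B^h_{ij}F^h_{ij}\preceq2I$. Thus Lemma 2, with $q\le4h+2p$, compares $P_i$ with $L_i(I+W^h_{ij})$. Since $I+W^h_{ij}\preceq Q_{ij}$, Lemma 1a compares the latter with $L_{ij}$. Together they give
$$\operatorname{avg}_{i,j}\|E_{ij}\|^2_{W^h_{ij}}\le C\varepsilon(h+p)^2 .\tag{13}$$

Now pair $S_{ij}$ with both sides of the identity
$$P_i^TP_j=E_{ij}^TE_{ji}+P_i^TL_{ji}+L_{ij}^TP_j-L_{ij}^TL_{ji}.$$
We have $Q_{ij}\succeq I+S_{ij}S_{ij}^T$ and $Q_{ji}\succeq I+S_{ij}^TS_{ij}$. Lemma 1b therefore applies with $T=S_{ij}$ to each of the pairs $(I,Q_{ji})$, $(Q_{ij},I)$ and $(Q_{ij},Q_{ji})$. The last three terms thus contribute at most $C\varepsilon$ on average.

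For the first term, use the singular value decomposition $T^h_{ij}=\sum_ts_tu_tv_t^T$. Since $s_t\le2^{1-h}s_t^2$, Cauchy–Schwarz gives
$$|\langle S^h_{ij},E_{ij}^TE_{ji}\rangle|\le\frac1\ell\sum_ts_t\,|E_{ij}F^h_{ij}u_t|\,|E_{ji}F^h_{ji}v_t|\le2^{1-h}\,\|E_{ij}\|_{W^h_{ij}}\|E_{ji}\|_{W^h_{ji}} .$$
By Eq. 13,
$$\operatorname{avg}_{i,j}\langle S_{ij},M_{ij}\rangle\le C\varepsilon+C\varepsilon\sum_{h\ge1}2^{-h}(h+p)^2\le Cp^2\varepsilon .$$
Adding Eqs. 11 and 12 proves Eq. 10. $\Box$

**Theorem 2.** *For each $0<\gamma<1$ there is a constant $A\ge1$ with the following property. Let $0<\varepsilon\le1/A$, and let $Z$ be a finite $\varepsilon$-net of the unit sphere of $\mathbb R^\ell$. If maps $\varphi_1,\dots,\varphi_n:Z\to\mathbb R^m$ satisfy*
$$|\varphi_i(z)\cdot\varphi_j(z')-\mathbb 1_{i=j}\,z\cdot z'|\le\varepsilon\quad\text{for all }i,j\text{ and all }z,z'\in Z,$$
*then*
$$m\ge\frac{(1-\gamma)\,n\ell}{1+An\varepsilon^2}.$$

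*Proof:* Extend each $\varphi_i$ to the sphere by a measurable nearest-point rule, and then to $\mathbb R^\ell$ by homogeneity. Eq. 6 holds with $3\varepsilon$, which we rename $\varepsilon$. Put $\beta=\gamma/8$.

Apply Lemma 1b with $i=j$, $Q=Q'=I$ and $T=\operatorname{sign}(P_i^TP_i-I)$. It gives $\tau(|P_i^TP_i-I|)\le C\varepsilon$. If $A$ is large enough, at most $\beta\ell$ eigenvalues of $P_i^TP_i$ therefore lie outside $[1-\beta,1+\beta]$. Let $\Pi_i$ project onto the eigenvectors whose eigenvalues lie in that interval.

Choose $p_0\ge1$, depending only on $\beta$, so that $\sum_{p>p_0}4Cp^22^{-p}\le\beta$, with $C$ as in Lemma 3. Eq. 9 holds for all sufficiently large $p$. Suppose that it holds for some $p>p_0$. From the range of each $\Pi_i$, delete the eigenvectors of $\operatorname{avg}_jM_{ij}M_{ij}^T$ with eigenvalue greater than $\kappa^2/4$. By Lemma 3, the total number of deleted dimensions is at most
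$$\frac{4n\ell}{\kappa^2}\operatorname{avg}_{i,j}\|M_{ij}\|^2\le4Cp^22^{-p}\,n\ell .$$
The new matrices $M'_{ij}=\Pi_i'M_{ij}\Pi_j'$ satisfy $M'_{ij}M'^T_{ij}\preceq\Pi'_iM_{ij}M_{ij}^T\Pi'_i$. Hence Eq. 9 now holds with $p-1$ in place of $p$.

Repeating this step, we reach Eq. 9 with $\kappa=2^{p_0}\varepsilon$ and with projections of total rank at least $(1-2\beta)n\ell$. The block matrix $\Gamma=(\Pi_iP_i^TP_j\Pi_j)_{i,j}$ has rank at most $m$, and
$$\operatorname{tr}\Gamma\ge(1-\beta)(1-2\beta)n\ell,\qquad\|\Gamma\|_F^2\le(1+\beta)^2n\ell+n^2\ell\kappa^2 .$$
Eq. 5 gives $m\ge(1-8\beta)n\ell/(1+n\kappa^2)$. $\Box$

### 3.3 Orthogonal spheres in the Gaussian RKHS

Finite differences of feature vectors isolate copies of a sphere that fill nearly all of the degree $k+1$ summand in Eq. 1.

**Lemma 4.** *Let $k,\ell,J\ge1$ be integers with $d>2\ell+k$. Let $\sigma\ge\rho\ge1$, and let $Z$ be a nonempty finite set of unit vectors in $\mathbb R^\ell$. There are $\lambda\ge c_k\theta^{2k+2}$, an integer $n\le d^{k+1}$ with*
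$$n\ell\ge\frac{(d-2\ell-k)^{k+1}}{(k+1)!},$$
*and a data set $X\subset\mathbb R^d$ of eccentricity $\rho$, with $\sigma_X=1$ and at most $C_knJ|Z|$ examples. This set carries signed measures $\mu_{i,z}$, for $i\le n$ and $z\in Z$, with the following properties.*

*a) The vectors $\Psi_i(z)=\int\Phi\,d\mu_{i,z}$ satisfy*
$$\Psi_i(z)\cdot\Psi_j(z')=\lambda\,\mathbb 1_{i=j}\,\chi(z\cdot z'),$$
*where $\chi(0)=0$, $\chi(1)\ge1$, and $|\chi(u)-u|\le2(\theta/3)^{2J}$ on $[-1,1]$.*

*b) Every $f:X\to\mathbb R^m$ with $\delta(f)\le1$ satisfies*
$$\left|\int f\,d\mu_{i,z}\cdot\int f\,d\mu_{j,z'}-\Psi_i(z)\cdot\Psi_j(z')\right|\le2J^2\theta^2\,\delta(f).$$

*Proof:* Divide the first $g\ell$ coordinates into $g=\lfloor d/\ell\rfloor$ consecutive blocks of length $\ell$. An index $i$ is a pair $(b,\Omega)$, where $b$ is a block and $\Omega$ is a set of $k$ coordinates from earlier blocks. Then
$$n\ell=\sum_{b=1}^g\ell\binom{(b-1)\ell}{k}\ge\sum_{t<(g-1)\ell}\binom tk=\binom{(g-1)\ell}{k+1},$$
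which gives the stated bound on $n\ell$.

Let $a=\theta/(3\sqrt{k+1})$, and let $z^{(b)}$ denote $z$ placed in block $b$. For $r$ in the support of the measure $\nu$ of Eq. 4, and for $\omega\in\{\pm1\}^\Omega$, let $\mu_{i,z}$ give the point
$$x=a\Big(r\,z^{(b)}+\sum_{t\in\Omega}\omega_te_t\Big)\qquad\text{the mass}\qquad2^{-k}\,e^{|x|^2/2}\,\nu(\{r\})\prod_{t\in\Omega}\omega_t .$$
Here $|x|\le\theta/3$, and $|x|$ does not depend on $\omega$. Thus $\mu_{i,z}$ has total mass zero and total variation at most $e^{1/18}J$.

To form $X$, take all these points, together with the vertices $v_1,v_2,v_3$ of an equilateral triangle of side $\theta$ centered at the origin. If this makes $N_0$ points, add $3N_0$ copies of each $v_t/\rho$. The diameter is $\theta$, since $1/3+1/\sqrt3<1$. More than half of all pairs are at distance $\theta/\rho$. Therefore $d_X=\theta/\rho$, the eccentricity is $\rho$, and $\sigma_X=1$.

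a) The weights $e^{|x|^2/2}$ turn the Gaussian kernel into $e^{x\cdot x'}$. Consider indices $(b,\Omega)$ and $(b',\Omega')$. If $b<b'$, then $x\cdot x'$ does not depend on $r'$, and the inner product vanishes because $\nu_0=0$. If $b=b'$ and $\Omega\ne\Omega'$, it vanishes upon summing over $\omega_t$ for some $t\in\Omega\setminus\Omega'$. For equal indices it is
$$\sinh^k(a^2)\iint e^{a^2rr'\,z\cdot z'}d\nu(r)\,d\nu(r')=\lambda\,\chi(z\cdot z'),$$
where
$$\lambda=a^2\sinh^k(a^2)\ge a^{2k+2},\qquad\chi(u)=u+\sum_{t>J}\frac{a^{2t-2}\nu_t^2}{t!}\,u^t .$$
Since $|\nu_t|\le J$ and $J^2\le(J+1)!$, the last sum is at most $2a^{2J}$ in absolute value.

b) For signed measures of total mass zero,
$$\int f\,d\mu\cdot\int f\,d\mu'=-\frac12\iint|f(x)-f(y)|^2\,d\mu(x)\,d\mu'(y),$$
and the same identity holds for $\Phi$. The two squared distances differ by at most $3\theta^2\delta(f)$. Finally, $\frac32e^{1/9}<2$. $\Box$

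### 3.4 Optimal Euclidean approximation of the Gaussian RKHS

**Definition 1.** The *optimal residual* in dimension $m$ is
$$\Delta(d,m,\rho,\sigma)=\sup_X\ \inf_{f:X\to\mathbb R^m}\delta(f),$$
where $X$ ranges over the data sets in $\mathbb R^d$ of eccentricity $\rho$.

**Theorem 3.** *Fix an integer $k\ge1$ and $0<\gamma<1$. There are positive constants $c,C,d_0$, depending only on $k$ and $\gamma$, such that the following holds. Let $d\ge d_0$, $\sigma\ge\rho\ge1$, and*
$$(1+\gamma)\frac{d^k}{k!}\le m\le(1-\gamma)\frac{d^{k+1}}{(k+1)!},\tag{14}$$
*where the left side may be replaced by $d$ if $k=1$. Then*
$$\frac{c}{\Lambda^2}\left(\frac\rho\sigma\right)^{2k}\sqrt{\frac dm}\ \le\ \Delta(d,m,\rho,\sigma)\ \le\ C\left(\frac\rho\sigma\right)^{2k}\sqrt{\frac dm},\qquad\Lambda=1+\frac{\log d}{\log(3\sigma/\rho)} .$$

*Notes*

1. If $\sigma\ge\rho d^\gamma$, then $\Lambda\le1+1/\gamma$, and the bounds agree up to constants. This includes the limit $\sigma\to\infty$ studied in [1]. Table 1 lists sample values.
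2. The lower bound holds for every value of the eccentricity, including $\rho=1$.
3. The map that gives the upper bound preserves each individual distance to within the stated relative error. The theorem therefore also holds for multiplicative distortion.

*Table 1. Order of the optimal residual, for large $d$ and $\sigma\ge\rho d^\gamma$.*

| Dimension $m$ | Optimal residual |
|---|---|
| $d$ to $100d$ | $(\rho/\sigma)^2$ |
| $d^{3/2}$ | $(\rho/\sigma)^2\,d^{-1/4}$ |
| $0.49\,d^2$ | $(\rho/\sigma)^2\,d^{-1/2}$ |
| $0.51\,d^2$ | $(\rho/\sigma)^4\,d^{-1/2}$ |
| $0.16\,d^3$ | $(\rho/\sigma)^4\,d^{-1}$ |
| $0.17\,d^3$ | $(\rho/\sigma)^6\,d^{-1}$ |

*Proof of Theorem 3:* From here on, constants may depend on $k$ and $\gamma$.

*Lower bound.* Put $\ell_0=\lfloor\gamma d/(6(k+1))\rfloor$, and take $d_0$ large enough that $\ell_0\ge k$. Let $1\le\ell\le\ell_0$. The integer $n$ of Lemma 4 satisfies $n\ell\ge(1-\gamma/2)d^{k+1}/(k+1)!$, so Eq. 14 gives
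$$m\le(1-\gamma/2)\,n\ell .\tag{15}$$
Apply Theorem 2 with $\gamma/4$ in place of $\gamma$. If maps as in that theorem exist with error $\varepsilon$, then either $\varepsilon>1/A$ or, by Eq. 15, $Amn\varepsilon^2\ge\gamma n\ell/4$. Since $\ell\le m$, in both cases
$$\varepsilon\ge4\alpha,\qquad\text{where }\alpha=c_0\sqrt{\ell/m}\tag{16}$$
and $c_0\in(0,1/4]$ depends only on $\gamma$.

Let $Z$ be an $\alpha$-net of the unit sphere of $\mathbb R^\ell$ with $|Z|\le(3/\alpha)^\ell$. Let $J$ be the least positive integer with $(\theta/3)^{2J}\le\alpha$. As $\log(1/\alpha)\le C\log d$, we have $J\le C\Lambda$.

Take $X$ from Lemma 4, and let $f:X\to\mathbb R^m$ be any map. We may assume that $\delta(f)\le1$. By Lemma 4, the maps
$$\varphi_i(z)=\lambda^{-1/2}\int f\,d\mu_{i,z}$$
satisfy the inner product condition of Theorem 2 with $\varepsilon=2\alpha+2J^2\theta^2\delta(f)/\lambda$. The set $Z$ is also an $\varepsilon$-net. Eq. 16 now gives
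$$\delta(f)\ge\frac{\alpha\lambda}{J^2\theta^2}\ge\frac c{\Lambda^2}\,\theta^{2k}\sqrt{\frac\ell m}.\tag{17}$$
Taking $\ell=\ell_0$ proves the lower bound.

*Upper bound.* If $k=1$ and $m<3d$, the identity map suffices, by Eq. 2. Otherwise put $m'=m-\binom{d+k}k$. For large $d_0$ we have $m'\ge cm$ and $m'\ge d$.

Translate $X$ into the ball of radius $\theta$ about the origin. Split Eq. 1 as $\Phi=\Phi_{\le k}\oplus\Phi_{>k}$. The first part takes values in a space of dimension $\binom{d+k}k$. For the second, consider
$$V=\left\{\frac{\Phi_{>k}(x)-\Phi_{>k}(y)}{|x-y|}:x,y\in X,\ x\ne y\right\}.$$

Let $\mathcal K_j$ be the convex hull of the tensors $u_1\otimes\dots\otimes u_j$ with unit factors. It is symmetric about the origin. By the product rule, a derivative of $\Phi_j$ in a unit direction, at a point of the ball, lies in $a_j\mathcal K_j$, where $a_j=(j+1)\theta^{j-1}/\sqrt{j!}$. A difference quotient is an average of such derivatives. Hence the degree $j$ component of every $v\in V$ lies in $a_j\mathcal K_j$.

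For unit vectors,
$$|u_1\otimes\dots\otimes u_j-u'_1\otimes\dots\otimes u'_j|^2\le j\sum_t|u_t-u_t'|^2 .$$
Compare with the process $\sqrt j\sum_tg_t\cdot u_t$, where the $g_t$ are independent standard Gaussian vectors in $\mathbb R^d$. The Sudakov–Fernique inequality [20, Theorem 7.2.11] gives $w(\mathcal K_j)\le j^{3/2}\sqrt d$. Summing over $j>k$,
$$\max_{v\in V}|v|\le C\theta^k,\qquad w(V)\le C\theta^k\sqrt d .\tag{18}$$

By Eq. 3, some linear map $G$ from the span of $\Phi_{>k}(X)$ to $\mathbb R^{m'}$ satisfies $\big||Gv|-|v|\big|\le C\theta^k\sqrt{d/m'}$ on $V$. Since $m'\ge d$, it follows that
$$\big||Gv|^2-|v|^2\big|\le C\theta^{2k}\sqrt{d/m}\qquad(v\in V).$$
The map $f=\Phi_{\le k}\oplus G\Phi_{>k}$ takes values in $\mathbb R^m$. By Eq. 2,
$$\big|\,|f(x)-f(y)|^2-D(x,y)^2\big|\le C\theta^{2k}\sqrt{d/m}\;D(x,y)^2 .$$
Dividing by $|f(x)-f(y)|+D(x,y)\ge D(x,y)$ completes the proof. $\Box$

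#### Data sets of limited size

The data set used for the lower bound has $e^{O(d\log d)}$ examples. The same powers of $\rho/\sigma$ and the same thresholds already occur for polynomially many.

**Corollary 1.** *Assume the hypotheses of Theorem 3, with $m\ge3d$. Let $\Delta_N$ be the optimal residual over data sets with at most $N$ examples. If $N\ge d^{C}$, then*
$$\frac c{\Lambda^2}\,\theta^{2k}\sqrt{\frac{\min(d,\ \log N/\log d)}m}\ \le\ \Delta_N\ \le\ C\,\theta^{2k}\sqrt{\frac{\min(d,\ \log N)}m}.$$

*Proof:* The data set in Eq. 17 has at most $CnJ(3/\alpha)^\ell\le d^{C\ell}$ examples. For the lower bound, take the largest $\ell\le\ell_0$ with $d^{C\ell}\le N$. For the upper bound, note that $|V|\le N^2$. The standard bound for a maximum of Gaussian variables then gives $w(V)\le C\theta^k\sqrt{\log N}$, which we use in Eq. 18 when $\log N\le d$. $\Box$

### 3.5 Suboptimality of Gaussian kernel PCA

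Up to a translation, kernel PCA with $m$ components [21] projects the feature vectors orthogonally onto a subspace of dimension at most $m$. Nyström features and truncated Taylor features do the same. No such method gains the factor $\sqrt{d/m}$.

**Corollary 2.** *Under the hypotheses of Theorem 3, there is a data set in $\mathbb R^d$, of eccentricity $\rho$ and with at most $Cd^{k+2}$ examples, on which every orthogonal projection $\Pi$ of the RKHS of rank at most $m$ satisfies*
$$\delta(\Pi\Phi)\ge c\,(\rho/\sigma)^{2k}.$$

*Proof:* Apply Lemma 4 with $\ell=\ell_0$, $J=1$, and $Z$ the standard basis. The $n\ell$ vectors $\Psi_i(z)$ are orthogonal, each with squared length $\lambda\chi(1)\ge\lambda$. By Eq. 15, at least one of them loses a fraction $\gamma/2$ or more of its squared length under $\Pi$. By Lemma 4b, either $\delta(\Pi\Phi)>1$ or $2\theta^2\delta(\Pi\Phi)\ge\gamma\lambda/2$. $\Box$

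For $m\ge3d$, Corollary 1 shows that the best map on this same data set has dissonance $O(\theta^{2k}\sqrt{\log d/m})$.

## 4 Conclusions

The near-isometry found in [1] is optimal, up to a constant, among all Euclidean copies of the Gaussian RKHS representation in $O(d)$ dimensions. Additional dimensions reduce the worst-case residual in two ways. Between consecutive thresholds $d^k/k!$, it falls like $m^{-1/2}$. Across each threshold with $k\ge2$, it falls by a further factor $(\rho/\sigma)^2$.

Exact low-degree features combined with a random projection of the remainder attain this rate at large bandwidths. Nonlinear processing and knowledge of the data gain at most a constant factor in the worst case, while kernel PCA can lose a polynomial factor.

## 5 Future Work

Three gaps remain. When $\sigma$ is comparable to $\rho$, our bounds differ by a factor of order $\log^2d$, which comes from the finite differences in Lemma 4. For data sets of limited size, they can differ by a further factor $\sqrt{\log d}$. Finally, we have not determined the optimal residual inside the transition windows $m=(1+o(1))\,d^k/k!$ for $k\ge2$.
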